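\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amsfonts}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\K}{\mathcal K}
\newcommand{\J}{\mathcal J}
\newcommand{\Y}{\mathcal Y}

\begin{document}

\title{A Short Proof of the Capacity of\\ Bernoulli Nonadaptive Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the sharp threshold for noiseless nonadaptive group testing with Bernoulli tests, a result due to Scarlett and Cevher (achievability) and Aldridge (converse). The converse comes from applying one counting inequality twice. It needs no analysis of the COMP or SSS algorithms, and no estimate on the tests that nondefective items appear in. Achievability comes from one Gallager-type union bound with a fixed parameter, and needs no concentration inequality. The proof covers any number $k = o(n)$ of defectives among $n$ items, and shows that the error probability tends to $1$ below the threshold.
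\end{abstract}

\section{Main result}

Suppose that $n$ items include an unknown set $\K$ of $k$ defective items, where $k$ is known. A test is performed on a pool of items, and reports whether the pool meets $\K$. In a Bernoulli$(p)$ design, the $T$ pools are drawn in advance, with every item joining every pool independently with probability $p$. We ask how large $T$ must be for the outcomes to determine $\K$.

Write $\log$ for the base-$2$ logarithm, $\ln$ for the natural logarithm, and $h(x) = -x \log x - (1-x)\log(1-x)$ for the binary entropy. We prove the following.

\begin{theorem} \label{main}
Let $1 \leq k = o(n)$, fix $\delta > 0$, and put
\[ T^* = \min_{\nu > 0} \max \left\{ \frac{k \ln k}{\nu \ee^{-\nu}},\ \frac{\log \binom nk}{h(\ee^{-\nu})} \right\} . \]
\begin{enumerate}
\item If $T > (1+\delta) T^*$, then for some $p = p(n)$ and some detection algorithm, the error probability with a Bernoulli$(p)$ design tends to $0$ as $n \to \infty$.
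\item If $T < (1-\delta) T^*$, then for every $p = p(n) \in [0,1]$ and every detection algorithm, the error probability tends to $1$.
\end{enumerate}
\end{theorem}

This is the main theorem of Aldridge \cite[Theorem 1]{capacity}, under that paper's standing assumption $k = o(n)$. The second part is stated there with the weaker conclusion that the error probability stays bounded away from $0$.

The theorem is often quoted in terms of the rate $\log \binom nk / T$. The supremum of the rates at which the error probability can tend to $0$ is the capacity, and by Theorem \ref{main} it is the limit of $\log \binom nk / T^*$. When $k = \Theta(n^\theta)$ we have $\log \binom nk / (k \ln k) \to (1-\theta)/(\theta \ln 2)$, which gives the following form.

\begin{theorem} \label{capthm}
For $k = \Theta(n^\theta)$ with $\theta \in [0,1)$, Bernoulli nonadaptive group testing has capacity
\[ C(\theta) = \max_{\nu > 0} \min \left\{ \frac{\nu \ee^{-\nu}}{\ln 2}\, \frac{1-\theta}{\theta},\ h(\ee^{-\nu}) \right\} , \]
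where the first term is read as $+\infty$ when $\theta = 0$.
\end{theorem}

The proof in \cite{capacity} quotes achievability from Scarlett and Cevher \cite{scarlett,scarlett2}. They analyse an information-density decoder, using asymptotics for a family of mutual informations and two different concentration bounds. The converse in \cite{capacity} joins a typicality bound to separate converses for the COMP and SSS algorithms, and then shows that every algorithm is likely to fail when these two do. The monograph \cite[Sections 4.2 and 4.3]{survey} takes the same route.

Our proof covers both directions, and has three parts:
\begin{enumerate}
\item A count of the likely outcome vectors, which is the typicality bound of \cite{capacity} in a shorter form (Subsection \ref{typbd}).
\item A count of the outcome vectors of sets of size $k-1$, which replaces the argument through COMP and SSS (Subsection \ref{maskbd}).
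\item A union bound of the kind introduced by Gallager \cite{gallager} and used in group testing by Atia and Saligrama \cite{atia}. Its exponent is governed by a single increasing function, and the two ends of its range give the two terms of $T^*$ (Subsection \ref{achbd}).
\end{enumerate}
The only probabilistic tools are the union bound and Chebyshev's inequality. In Section \ref{corrs} we recover two corollaries of \cite{capacity}, and say which ideas come from earlier work.

\section{Notation and algorithms}

\subsection{Group testing notation}

The defective set $\K$ is uniform over the subsets of $\{1,\dots,n\}$ of size $k$, and is independent of the design. As $k = o(n)$, we may assume $1 \leq k \leq n/2$. The \emph{outcome vector} of a set of items is the vector in $\{0,1\}^T$ recording which pools meet that set. We observe the outcome vector $\vec Y$ of $\K$. With a Bernoulli$(p)$ design the entries of $\vec Y$ are independent, and each is $0$ with probability
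\[ \pi = q^k, \qquad \text{where } q = 1-p . \]

It is convenient to work in nats, so we set $H(x) = h(x) \ln 2$ and $L = \ln \binom nk$. We use the standard bounds
\[ L \geq k \ln \frac nk, \qquad L \geq \ln n, \qquad \binom m\ell \leq \left( \frac{\ee m}{\ell} \right)^{\ell} . \]
In this notation,
\[ T^* = \min_{\nu > 0} \max \{ A(\nu), B(\nu) \}, \qquad A(\nu) = \frac{k \ln k}{\nu \ee^{-\nu}}, \qquad B(\nu) = \frac{L}{H(\ee^{-\nu})} . \]
Both $A$ and $B$ are continuous, nonincreasing on $(0, \ln 2]$ and nondecreasing on $[1,\infty)$. So the minimum is attained at some $\nu \in [\ln 2, 1]$, which may depend on $n$. Taking $\nu = \ln 2$ shows that
\begin{equation} \label{upper}
T^* \leq \max \left\{ 2k \log k,\ \log \binom nk \right\} \leq 3k \ln n .
\end{equation}

\subsection{Detection algorithms}

A \emph{detection algorithm} sees the design, the outcomes $\vec Y$ and the number $k$, and may use independent randomness. It \emph{succeeds} if it outputs $\K$. Success and error probabilities are averaged over all sources of randomness.

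A set of items is \emph{satisfying} if its outcome vector is $\vec Y$. For achievability we use the algorithm that outputs any satisfying set of size $k$. It can fail only if there is such a set other than $\K$.

\section{Proof of main result}

\subsection{Outline of proof} \label{outline}

The converse rests on one inequality. Let $\Y \subseteq \{0,1\}^T$ be a set of at most $M$ vectors, which may depend on the design but not on $\K$. Once the design and the algorithm's randomness are fixed, each vector in $\Y$ is decoded to just one set. So at most $M$ of the $\binom nk$ equally likely defective sets are correctly decoded and have their outcome vector in $\Y$. Averaging gives
\begin{equation} \label{count}
\PP(\text{success and } \vec Y \in \Y) \leq \frac{M}{\binom nk},
\qquad \text{and so} \qquad
\PP(\text{success}) \leq \frac{M}{\binom nk} + \PP(\vec Y \notin \Y) .
\end{equation}

Suppose that $T < (1-\delta)T^*$, where necessarily $\delta < 1$. If $T H(\pi) \leq (1-\delta) L$, we take $\Y$ to be the likely outcome vectors (Lemma \ref{typlem}). Otherwise, we take $\Y$ to be the outcome vectors of sets of size $k-1$ (Lemma \ref{masklem}). In both cases we get a bound on the success probability that tends to $0$ and does not depend on $p$ or the algorithm. This gives the second part of Theorem \ref{main}. The first part is Lemma \ref{achlem}.

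\subsection{Typicality converse} \label{typbd}

\begin{lemma} \label{typlem}
Let $0 < \delta < 1$. If $T \leq T^*$ and $T H(\pi) \leq (1-\delta) L$, then every detection algorithm has
\[ \PP(\text{success}) \leq n^{-\delta/2} + \frac{24}{\delta^2 \ln (n/k)} . \]
\end{lemma}

\begin{IEEEproof}
Write $P(\vec y) = \PP(\vec Y = \vec y)$, and let
\[ \Y = \big\{ \vec y : P(\vec y) \geq \ee^{-(1-\delta/2)L} \big\} , \]
so that $|\Y| \leq \ee^{(1-\delta/2)L}$. The variable $-\ln P(\vec Y)$ is a sum of $T$ independent terms. Each has mean $H(\pi)$, and has variance at most $2$ because $x \ln^2 x \leq 1$ on $[0,1]$. If $\vec Y \notin \Y$, this sum exceeds its mean by more than $\delta L/2$. Hence \eqref{count} and Chebyshev's inequality give
\[ \PP(\text{success}) \leq \ee^{-\delta L/2} + \frac{8T}{\delta^2 L^2} . \]
Now use $L \geq \ln n$ in the first term. In the second, use $L^2 \geq k \ln(n/k) \ln n$, together with $T \leq 3k \ln n$ from \eqref{upper}.
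\end{IEEEproof}

\subsection{Masking converse} \label{maskbd}

\begin{lemma} \label{masklem}
Let $0 < \delta < 1$, and let $n$ be sufficiently large in terms of $\delta$. If $T < (1-\delta) T^*$ and $T H(\pi) > (1-\delta) L$, then every detection algorithm has
\[ \PP(\text{success}) \leq \frac{k}{n-k+1} + n^{-\delta/6} . \]
\end{lemma}

Call a defective item \emph{masked} if there is no test in which it is the only defective. Deleting a masked item from $\K$ leaves the outcomes unchanged, so $\vec Y$ is then the outcome vector of a set of size $k-1$. There are far fewer sets of size $k-1$ than of size $k$, so \eqref{count} shows that success is unlikely. We do not have to find a nondefective item that could take the place of the masked one.

\begin{IEEEproof}
The hypotheses imply that $0 < p < 1$ and
\begin{equation} \label{gap}
T^* > \frac{L}{H(\pi)} \geq \log \binom nk .
\end{equation}
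Comparing with \eqref{upper} gives $2k \log k > \log \binom nk \geq k \log (n/k)$. Thus $k > n^{1/3}$.

A given defective is the only defective in a given test with probability $r = p q^{k-1}$. For different defectives these events are disjoint, so $r \leq 1/k$. A given defective is masked with probability $(1-r)^T$, and two given defectives are both masked with probability $(1-2r)^T \leq (1-r)^{2T}$. The number $Z$ of masked defectives therefore satisfies $\operatorname{Var} Z \leq \EE Z = k(1-r)^T$, and Chebyshev's inequality gives $\PP(Z = 0) \leq 1/\EE Z$.

Let $\Y$ consist of the outcome vectors of all sets of size $k-1$. Then $|\Y| \leq \binom{n}{k-1}$, and $\vec Y \in \Y$ whenever $Z \geq 1$. By \eqref{count},
\begin{equation} \label{mask}
\PP(\text{success}) \leq \frac{k}{n-k+1} + \frac{1}{k(1-r)^T} .
\end{equation}

It remains to estimate the last term. Write $\pi = \ee^{-\lambda}$, and put $\nu = \min\{\lambda, 1\}$. Then $H(\ee^{-\nu}) \geq H(\pi)$, so $B(\nu) < T^*$ by \eqref{gap}. The definition of $T^*$ now forces $T^* \leq A(\nu)$.

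Next, $p = 1 - \ee^{-\lambda/k} \leq \lambda/k$. So, with $x = \lambda (k-1)/k$,
\[ (k-1) r \leq x \ee^{-x} \leq \nu \ee^{-\nu} , \]
since $\nu$ maximises $u \ee^{-u}$ over $u \in [0,\lambda]$. Together with $T < (1-\delta) A(\nu)$ and $1 - r \geq (k-1)/k$, this gives
\[ \frac{Tr}{1-r} \leq (1-\delta) \left( \frac{k}{k-1} \right)^{2} \ln k \leq \left(1 - \frac\delta2\right) \ln k , \]
where the last step holds for large $n$ because $k > n^{1/3}$. Finally, $1 - r \geq \ee^{-r/(1-r)}$, so $k(1-r)^T \geq k^{\delta/2} \geq n^{\delta/6}$. Substituting into \eqref{mask} proves the lemma.
\end{IEEEproof}

\subsection{Achievability} \label{achbd}

\begin{lemma} \label{achlem}
For each $\delta > 0$ there are constants $c, \gamma > 0$ with the following property. Let $\nu \in [\ln 2, 1]$ attain the minimum in $T^*$, let $p = 1 - \ee^{-\nu/k}$, and let $T > (1+\delta) T^*$. Then the probability that some set of size $k$ other than $\K$ is satisfying is at most $c (k/n)^{\gamma}$.
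\end{lemma}

A rival to $\K$ is made by removing $\ell$ defectives and inserting $\ell$ nondefectives. A plain union bound pays too much for the choice of inserted items. Gallager's inequality $\min\{1,z\} \leq z^\rho$ reduces this cost from $\binom n\ell$ to $\binom n\ell^{\rho}$, and one small value of $\rho$ turns out to work for every $\ell$.

\begin{IEEEproof}
Define $\rho \in (0,1/4)$ by $1 - 4\rho = 1/(1+\delta)$, and put
\[ \mu = \frac Tk\, \nu \ee^{-\nu}, \qquad \eta = \frac Tk\, H(\ee^{-\nu}) . \]
Both $A(\nu)$ and $B(\nu)$ are at most $(1-4\rho)T$. Also $\nu \ee^{-\nu} \leq H(\ee^{-\nu}) \leq \ln 2 \leq 2 \nu \ee^{-\nu}$ for $\nu \in [\ln 2, 1]$. Therefore
\begin{equation} \label{hyp}
\ln k \leq (1-4\rho) \mu, \qquad \ln \frac nk \leq (1-4\rho) \eta, \qquad \mu \leq \eta \leq 2\mu .
\end{equation}

\emph{Step 1: The union bound.} Fix $\K$ and a subset $\J \subseteq \K$ of size $\ell \geq 1$, and write $a = q^\ell = \ee^{-\nu\ell/k}$. Condition on which tests each defective is in. For any set $\J'$ of $\ell$ nondefectives, $(\K \setminus \J) \cup \J'$ is satisfying with conditional probability $W_1 \cdots W_T$, where
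\[ W_t = \begin{cases}
1 & \text{if test $t$ meets $\K \setminus \J$,} \\
a & \text{if test $t$ misses $\K$,} \\
1-a & \text{if test $t$ misses $\K \setminus \J$ and meets $\J$.}
\end{cases} \]
Without the conditioning, the $W_t$ are independent, and the three cases have probabilities $1 - q^{k-\ell}$, $q^{k-\ell} a$ and $q^{k-\ell}(1-a)$. Define
\[ F(a) = \frac{a(1 - a^\rho) + (1-a)\big(1 - (1-a)^\rho\big)}{a \ln (1/a)} \qquad (0 < a < 1) . \]
Then
\[ \EE W_t^\rho = 1 - q^{k-\ell}\, a \ln(1/a)\, F(a) = 1 - \frac{\ell \mu}{T} F(a) . \]
The probability that some $\J'$ gives a satisfying set is therefore at most
\[ \EE \min \left\{ 1, \binom n\ell W_1 \cdots W_T \right\} \leq \binom n\ell^{\rho} \big( \EE W_1^\rho \big)^T \leq \binom n\ell^{\rho} \ee^{-\ell \mu F(a)} . \]
Summing over $\J$, the probability in the lemma is at most
\begin{equation} \label{union}
\sum_{\ell=1}^k \binom k\ell \binom n\ell^{\rho} \ee^{-\ell \mu F(q^\ell)} \leq \sum_{\ell=1}^k \ee^{\ell b_\ell},
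\qquad \text{where} \quad
b_\ell = (1+\rho) \ln \frac{\ee k}{\ell} + \rho \ln \frac nk - \mu F(q^\ell) .
\end{equation}

\emph{Step 2: The function $F$.} We can write
\[ F(a) = \int_0^\rho a^s \,\mathrm ds + \frac{1 - (1-a)^\rho}{a} \int_0^1 a^s \,\mathrm ds . \]
Both integrals are positive and increasing in $a$. So is the fraction, since its numerator is positive, convex and zero at $a = 0$. Hence $F$ is increasing.

At the upper end, $F(a) \to 1 + \rho$ as $a \to 1$. We can therefore fix $\alpha \in (0,1)$, depending only on $\rho$, with $F(\ee^{-\alpha}) \geq 1$.

At the lower end, the smallest argument in \eqref{union} is $\pi = \ee^{-\nu}$, and both $\pi$ and $1 - \pi$ lie in $[1/\ee, 1]$. For $x$ in this interval, the inequality $1 - \ee^{-u} \geq u(1-u)$ with $u = \rho \ln(1/x) \in [0,\rho]$ gives
\[ x(1 - x^\rho) \geq \rho(1-\rho)\, x \ln (1/x) . \]
Adding the cases $x = \pi$ and $x = 1-\pi$, and multiplying by $T/k$, we get
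\begin{equation} \label{low}
\mu F(\pi) \geq \rho (1-\rho) \eta .
\end{equation}

\emph{Step 3: Summing.} If $\ell \leq \alpha k$, then $q^\ell \geq \ee^{-\alpha}$, so $F(q^\ell) \geq 1$. By \eqref{hyp},
\[ b_\ell \leq 2 + (1+\rho)(1-4\rho)\mu + 2\rho\mu - \mu \leq 2 - \rho \mu . \]
If $\ell > \alpha k$, we use $F(q^\ell) \geq F(\pi)$. By \eqref{hyp} and \eqref{low},
\[ b_\ell \leq 2 \ln \frac{\ee}{\alpha} + \rho(1-4\rho)\eta - \rho(1-\rho)\eta = 2 \ln \frac{\ee}{\alpha} - 3\rho^2 \eta . \]
Since $2\mu \geq \eta \geq \ln(n/k)$ and $\rho < 1/4$, in both cases $\ee^{b_\ell} \leq z$, where $z = (\ee/\alpha)^2 (k/n)^{\rho^2}$. By \eqref{union}, the probability in the lemma is at most $\min\{1, z + z^2 + \cdots\} \leq 2z$.
\end{IEEEproof}

This completes the proof of Theorem \ref{main}.

\section{Corollaries and recent work} \label{corrs}

We first recover the comparison with adaptive testing made in \cite{scarlett2,capacity}. Adaptive testing achieves rate $1$ for every $\theta \in [0,1)$ \cite{baldassini}.

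\begin{corollary}
We have $C(\theta) = 1$ for $\theta \leq 1/3$, and $C(\theta) < 1$ for $\theta > 1/3$.
\end{corollary}

\begin{IEEEproof}
In Theorem \ref{capthm}, the term $h(\ee^{-\nu})$ is at most $1$, with equality only at $\nu = \ln 2$. At that point the other term is $(1-\theta)/(2\theta)$, which is at least $1$ exactly when $\theta \leq 1/3$.
\end{IEEEproof}

The SSS algorithm \cite{abj} outputs a smallest satisfying set, and does not use the value of $k$. It is shown in \cite{capacity} to achieve the Bernoulli capacity. The count behind Lemma \ref{masklem} gives a version of this for every nonadaptive design.

\begin{corollary}
Let $k \leq n/2$. If some detection algorithm has error probability $\epsilon$ with a given nonadaptive design, then SSS has error probability at most $2\epsilon + k/(n-2k+1)$ with that design.
\end{corollary}

\begin{IEEEproof}
If $s \geq 2$ sets of size $k$ share an outcome vector, any algorithm fails on at least $s - 1 \geq s/2$ of them. So, except with probability at most $2\epsilon$, the only satisfying set of size $k$ is $\K$. In that case the algorithm that outputs a satisfying set of size $k$ succeeds, and SSS can fail only if $\vec Y$ is the outcome vector of a smaller set. The first inequality in \eqref{count} holds for any design, and bounds the probability of this by
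\[ \sum_{j<k} \frac{\binom nj}{\binom nk} \leq \sum_{i \geq 1} \left( \frac{k}{n-k+1} \right)^i = \frac{k}{n-2k+1} . \]
\end{IEEEproof}

We end with the sources of the ideas used above, and a comparison with work later than \cite{capacity}.

Inequality \eqref{count} with $\Y = \{0,1\}^T$ is the counting bound of Baldassini, Johnson and Aldridge \cite{baldassini}, and its use with a typical set is from \cite{capacity}. Masked defectives were identified as the obstacle to SSS by Aldridge, Baldassini and Johnson \cite{abj}. The closest relative of our use of them concerns the model where items are defective independently. There, an item whose tests all contain some other defective is itself defective with just its prior probability; see \cite{linear} and \cite[Lemma 3.1]{bay}. To pass to a fixed known $k$, Bay, Price and Scarlett \cite{bay} couple the two models and find both defectives and nondefectives hidden in this way. Counting the sets of size $k-1$ deals with fixed $k$ directly, and we have not seen it used for this purpose.

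Step 1 of Lemma \ref{achlem} is a standard application of Gallager's method \cite{gallager}. Bounds of this type were developed for fixed $k$ in the Russian literature (see \cite{malyutov}). Atia and Saligrama \cite{atia} used the same exponent, through a Taylor expansion in $\rho$, to bound the order of the number of tests for growing $k$. Treating small and large $\ell$ separately is also standard \cite{scarlett}. What we add is Step 2, which lets this bound give the exact threshold with one fixed $\rho$, for all $k = o(n)$ at once.

Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick \cite{coja} found the threshold for designs with a near-constant number of tests per item, with a strong converse, and remark that their method adapts to Bernoulli designs. For achievability they use a moment calculation for rivals far from $\K$. For nearby rivals they use a separate expansion argument, which first shows that every defective is the only defective in many tests. Their converse counts both masked defectives and nondefectives that appear in no negative test. The proof above needs neither the expansion argument nor the second count.

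Chen and Scarlett \cite{chen} have determined the Bernoulli threshold under symmetric noise, also with a strong converse. Lemma \ref{masklem} uses the fact that a set of items determines its outcome vector, so our proof does not cover that setting.

\end{document}
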